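\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal{X}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\kc}{\mathfrak{k}_{\mathbb{C}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ub}{\bar{u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}

\title[Open-loop global $H^\infty$ stabilization]{Open-loop global $H^\infty$ stabilization to a periodic orbit for the sabra shell model and for flow on the two-dimensional torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the sabra shell model of turbulence, with coefficients satisfying $abc(b^2+ac)\neq0$, and the Navier--Stokes equations on the two-dimensional torus. Both can be stabilized globally and robustly without any measurement of the state. Given the viscosity, a bound on the steady force and a state $z$, we construct a smooth time-periodic control on the first two shells, respectively on four Fourier modes, for which one periodic orbit attracts all solutions at any prescribed asymptotic rate. The orbit is arbitrarily close to $z$ outside an arbitrarily small fraction of the time. Up to an arbitrarily small loss, its perturbations obey the energy bound of a fluid at rest, for initial data and disturbances of every size. It follows that the optimal global $H^\infty$ level for open-loop controls, from the disturbance to the deviation of the state, is exactly that of the Stokes equation, whatever the force and the state $z$. We do not estimate the size of the control.
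\end{abstract}

\maketitle

\section{Introduction}
A shell model retains one complex amplitude for each band of wave numbers, together with the viscous term and an energy conserving quadratic interaction. It is a convenient setting in which to ask how much actuation, and how much information about the state, are needed to suppress turbulence. We show that two shells suffice at every viscosity, and that no measurement is needed. The argument applies to the two-dimensional Navier--Stokes equations as well.

\subsection{The shell model and the Navier--Stokes equations}
The sabra model \cite{Lvov} is
\begin{equation}\label{sabra}
\frac{du_n}{dt}=i\big(ak_{n+1}u_{n+2}u_{n+1}^*+bk_nu_{n+1}u_{n-1}^*-ck_{n-1}u_{n-1}u_{n-2}\big)-\nu k_n^2u_n+f_n
\end{equation}
for $n\geq1$. Here $u_0=u_{-1}=0$, $k_n=k_0\lambda^n$ with $k_0>0$ and $\lambda>1$, $\nu>0$, and $a,b,c$ are real with $a+b+c=0$. It is globally well posed \cite{CLT}, and the dimension of its attractor can grow like $\log\nu^{-1}$ \cite{CLT2}. With a control $U$ and an unknown disturbance $w$, both \eqref{sabra} and the Navier--Stokes equations (NSE) on $\mathbb{T}^2=(\mathbb{R}/2\pi\mathbb{Z})^2$ take the form
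\begin{equation}\label{main}
\frac{du}{dt}+\nu Au+B(u)=f+U+w,\qquad u(0)=u^0,
\end{equation}
in the energy space $H$. We write $\mu$ for the lowest eigenvalue of $\nu A$.

Biswas and Dharmatti \cite{BD} began the study of stabilization for \eqref{sabra}. They stabilize a steady state locally by a finite dimensional Riccati feedback. For small data and disturbances they also give an $H^\infty$ inequality with a cubic remainder. The corresponding local theory for the NSE is found in \cite{BT,BS,DRT}. Feedback on determining modes gives global convergence, with a number of modes that grows with the Grashof number \cite{AOT}. Recent work determines the least numbers of actuators and outputs for semiglobal stabilization at rest \cite{HHLZ} and treats localized disturbances \cite{CGPP}. All these controllers measure the state.

Stabilization by open-loop oscillations goes back to vibrational control \cite{Meerkov}. The closest result that we know for fluids is due to Cyranka, Mucha, Titi and Zgliczy\'nski \cite{CMTZ}, who obtain an attracting periodic solution under a large mean flow or a rapidly oscillating force. There the force averages out, so that the orbit is close to a uniform flow. Mixing by an added transport term enhances dissipation \cite{CKRZ,FHLN}, but such a term is not an additive force.

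In the present work we assume $abc(b^2+ac)\neq0$ for the shell model. Let $z\in H$ be any state, for instance an unstable steady state, and let $\eps,R>0$. We construct a smooth periodic control $U$ on the first two shells, or on four Fourier modes, with the following property. For every $f$ with $|f|\leq R$ there is a periodic solution $\ub$, within $\eps$ of $z$ outside a fraction $\eps$ of the time, such that
\begin{equation}\label{intro}
|u(t)-\ub(t)|\leq(1+\eps)\Big(e^{-(\mu-\eps)t}|u^0-\ub(0)|+\int_0^te^{-(\mu-\eps)(t-s)}|w(s)|\,ds\Big)
\end{equation}
for \emph{all} initial data and \emph{all} disturbances. For $\eps=0$ this is the energy estimate of the unforced fluid about rest. For data and disturbances of size at most $R$, the same control gives \eqref{intro} with any prescribed rate in place of $\mu-\eps$. This is Theorem \ref{T}. In Theorem \ref{TH} we deduce that the infimum of the global $H^\infty$ levels of open-loop controls is $\mu^{-2}$.

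An open-loop additive force cannot stabilize an unstable steady state itself, since that state is a solution only when $U=0$. Our orbit makes short, large excursions from $z$. The control is the same for all solutions and is treated as part of the nominal motion, so it does not enter the $H^\infty$ cost. We give no bound on its size.

The control works by rotating perturbations from low modes to high modes, where viscosity removes them. To produce the background flows that do this we use the saturation method of Agrachev and Sarychev \cite{AS}, in the scaling form of \cite{GHM}; see also \cite{Ner}. To study the Lie algebra of the linearized operators we use diagonal commutators, an idea of Bedrossian and Punshon-Smith \cite{BPS} for Galerkin truncations. Such arguments are limited to bounded sets of data: a perturbation as large as the control does not respond linearly, and it may be amplified. The main new step, Proposition \ref{P}, removes this limitation. We divide the rotation into many small ones, and we make each so fast that it acts linearly on every amplitude for which the earlier ones are not negligible. A perturbation of any given size then responds nonlinearly to at most one small rotation.

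Section 2 contains the functional setting. In Section 3 we construct the rotations, first for the linearized system and then for the nonlinear one. Section 4 is devoted to robust stabilization and to the optimal $H^\infty$ level.

\section{Functional setting}
For the shell model, $H=l^2(\mathbb{C})$ is regarded as a real Hilbert space with $(u,v)=\operatorname{Re}\sum u_nv_n^*$. As in \cite{CLT}, $(Au)_n=k_n^2u_n$ and
\[
B(u,v)_n=-i\big(ak_{n+1}v_{n+2}u_{n+1}^*+bk_nv_{n+1}u_{n-1}^*+ak_{n-1}u_{n-1}v_{n-2}+bk_{n-1}v_{n-1}u_{n-2}\big).
\]
For the NSE, $H$ is the space of square integrable, divergence free fields of mean zero on $\mathbb{T}^2$, $A=-\Delta$, and $B(u,v)$ is the Leray projection of $(u\cdot\nabla)v$. In both cases we put
\[
B(u)=B(u,u),\qquad L_uv=B(u,v)+B(v,u).
\]
The norm of $H$ is $|\cdot|$, and $\|\cdot\|$ without a subscript is the operator norm on $H$. We write $V_s=D(A^{s/2})$, $\|u\|_s=|A^{s/2}u|$ and $V_\infty=\bigcap_sV_s$.

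A \emph{block} is a single shell, or the space of real fields with wave vectors $\pm p$. Each block has real dimension two. A vector $\xi$ lying in one block is called \emph{elementary}; it is an eigenvector of $A$ (or zero), and $B(\xi)=0$. We fix an orthonormal basis $(\psi_j)$ of elementary vectors, with eigenvalues $0<\omega_1\leq\omega_2\leq\cdots$. Thus $\mu=\nu\omega_1$. The control space $H_0$ is the sum of the first two shells, or of the blocks of $p=(1,0)$ and $p=(1,1)$.

\begin{assum}\label{A}
Throughout, \eqref{main} is either the NSE on $\mathbb{T}^2$, or the sabra model with $abc\neq0$ and $b^2+ac\neq0$.
\end{assum}
The usual choice $a=1$, $b=c=-1/2$ is included, and $\lambda>1$ is arbitrary.

\begin{thm}[Properties of $B$]\label{B}
There are constants $C_0$ and $C_s$ such that:
\begin{enumerate}
\item $(B(u,v),\varphi)=-(B(u,\varphi),v)$ and $|(B(u,v),\varphi)|\leq C_0\|u\|_{1/2}\|v\|_1\|\varphi\|_{1/2}$.
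\item $|B(u,v)|\leq C_0|u|\|v\|_3$ and $|B(u,v)|\leq C_0\|u\|_2\|v\|_1$.
\item $|(L_uv,Av)|\leq C_0\|u\|_3\|v\|_1^2$ and $|(B(v),Av)|\leq C_0|v|\|v\|_1\|v\|_2$.
\item For integers $s\geq3$, $\|B(u,v)\|_s\leq C_s\|u\|_s\|v\|_{s+1}$ and $|(B(u,v),A^sv)|\leq C_s\|u\|_s\|v\|_s^2$.
\end{enumerate}
\end{thm}
\begin{proof}
For the NSE these are standard, and $(B(v),Av)=0$; see \cite{CF,KS}. For the shell model the identity is in \cite{CLT}. Since only neighbouring shells interact, $|(B(u,v),\varphi)|\leq C\|u\|_{s_1}\|v\|_{s_2}\|\varphi\|_{s_3}$ for all real $s_i$ with $s_1+s_2+s_3\geq1$. This gives all the inequalities.
\end{proof}

We recall the existence theory from \cite{CLT,CF,KS}.
\begin{thm}\label{E}
Let $u^0\in H$ and $F\in L^2_{loc}([0,\infty);H)$. The equation $u'+\nu Au+B(u)=F$, $u(0)=u^0$, has a unique weak solution in $C([0,\infty);H)\cap L^2_{loc}([0,\infty);V_1)$. It satisfies the energy equality, and it is a strong solution after any time at which it lies in $V_1$. If $u^0\in V_\infty$ and $F$ is smooth with values in $H_0$, then $u$ is smooth with values in $V_\infty$.
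\end{thm}
For the shell model the last assertion follows from $|(B(u),A^su)|\leq C\|u\|_1\|u\|_s^2$. The energy equality gives
\begin{equation}\label{energy}
|u(t)|\leq e^{-\mu(t-s)}|u(s)|+\int_s^t|F|,\qquad 2\nu\int_s^t\|u\|_1^2\leq\Big(|u(s)|+\int_s^t|F|\Big)^2.
\end{equation}

A \emph{reference trajectory} is a $V_\infty$-valued solution, on a compact interval, of
\[
y'+\nu Ay+B(y)=U,
\]
where $U$ is smooth, $H_0$-valued and zero near the end points. Reference trajectories can be concatenated. If $\hat y$ is any smooth $V_\infty$-valued curve, Theorem \ref{B}(4) shows that $d=y-\hat y$ satisfies
\begin{equation}\label{diff}
\frac{d}{dt}\|d\|_3\leq C(\|\hat y\|_4+\|d\|_3)\|d\|_3+\|\hat y'+\nu A\hat y+B(\hat y)-U\|_3.
\end{equation}

Let $\X=L^\infty(I;H)\cap L^2(I;V_1)$, normed by the larger of the two norms, where $I$ is the time interval under consideration. If $u$ solves \eqref{main} and $\ub$ solves it with $w=0$, then $v=u-\ub$ satisfies
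\begin{equation}\label{lin}
v'+\nu Av+B(u,v)+B(v,\ub)=w.
\end{equation}
We regard \eqref{lin} as a linear equation for $v$ with arbitrary coefficients $u,\ub\in\X$. By Theorem \ref{B}(1) and the Galerkin method it is well posed in $H$. We denote its propagator by $\Phi(t,s)=\Phi_{u,\ub}(t,s)$, and Duhamel's formula holds. For any reference trajectory $y$ we have $(B(u,v),v)=0$ and
\[
|(B(v,\ub),v)|\leq C_0\|y\|_3|v|^2+C_0\|\ub-y\|_1|v|\|v\|_1.
\]
Hence there is $C_1\geq\max(1,C_0)$, depending only on $C_0$ and $\nu$, such that
\begin{equation}\label{growth}
\|\Phi_{u,\ub}(t,s)\|\leq\exp\Big(C_1\int_s^t\big(\|y\|_3+\|\ub-y\|_1^2\big)\Big).
\end{equation}
This bound does not depend on $u$.

\begin{lem}\label{smooth}
For $M,h>0$ there is $C$ with the following property. If $t-s\geq h$ and $\|u\|_\X,\|\ub\|_\X\leq M$ on $[s,t]$, then $\|\Phi(t,s)v\|_{1/2}\leq C\|v\|_{-1/2}$ for all $v\in H$.
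\end{lem}
\begin{proof}
We estimate the Galerkin approximations of \eqref{lin} with $w=0$. By Theorem \ref{B}(1), the term $G=B(u,v)+B(v,\ub)$ satisfies
\begin{align*}
|(G,A^{-1/2}v)|&\leq C_0(\|u\|_{1/2}+\|\ub\|_{1/2})|v|\|v\|_{1/2},\\
|(G,A^{1/2}v)|&\leq C_0(\|u\|_{1/2}\|v\|_1+\|\ub\|_1\|v\|_{1/2})\|v\|_{3/2}.
\end{align*}
Interpolation and Young's inequality give, for $\sigma=\pm1/2$,
\[
\frac{d}{dt}\|v\|_\sigma^2+\nu\|v\|_{\sigma+1}^2\leq C\big(\|u\|_{1/2}^4+\|\ub\|_{1/2}^4+\|\ub\|_1^2\big)\|v\|_\sigma^2.
\]
The bracket has integral at most $2M^4+M^2$. The case $\sigma=-1/2$ gives $\int_s^t\|v\|_{1/2}^2\leq C\|v(s)\|_{-1/2}^2$. The case $\sigma=1/2$ gives $\|v(t)\|_{1/2}^2\leq C\|v(t')\|_{1/2}^2$ for $t'\in[s,t]$. It remains to average in $t'$.
\end{proof}

\section{Internal control}
\subsection{Control of the linearized system}
Let $\xi$ be elementary. By Theorem \ref{B}, $L_\xi$ generates a $C_0$-group on $H$ and on $V_s$ for each integer $s\geq3$, and $\|e^{tL_\xi}\|\leq e^{C_0|t|\|\xi\|_3}$. A \emph{word} is a finite sequence $\bx=(\xi_1,\dots,\xi_k)$ of elementary vectors. Its operator and its cost are
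\[
g(\bx)=e^{-L_{\xi_k}}\cdots e^{-L_{\xi_1}},\qquad \ell(\bx)=\sum_l\|\xi_l\|_3.
\]
Let $\kk$ be the set of bounded operators $K$ on $H$ with the following property: for every $\eta>0$ and all sufficiently small $\theta>0$, there is a word $\bx$ such that
\[
\ell(\bx)\leq\eta,\qquad\|g(\bx)-I-\theta K\|\leq\eta\theta.
\]
Both the small cost and the use of the operator norm will be needed in Proposition \ref{P}.

\begin{lem}\label{Lie}
The set $\kk$ is a norm-closed real Lie algebra. For elementary $\xi,\zeta$ the following hold.
\begin{enumerate}
\item If $L_\xi$ is bounded, then $L_\xi\in\kk$.
\item If $[L_\xi,L_\zeta]$ extends to a compact operator, then it belongs to $\kk$.
\item If $K\in\kk$ is continuous on $V_\infty$ and $[L_\xi,K]$ extends to a compact operator, then $[L_\xi,K]\in\kk$.
\end{enumerate}
\end{lem}
\begin{proof}
Closedness, stability under positive multiples and (1) follow from the definition. Products and inverses of words give sums and negatives. If $g_j=I+\theta K_j+O(\eta\theta)$, then for small $\theta$
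\[
g_1g_2g_1^{-1}g_2^{-1}=I+[g_1-I,g_2-I]g_1^{-1}g_2^{-1}=I+\theta^2[K_1,K_2]+O(\eta\theta^2).
\]
So $\kk$ is a Lie algebra.

If $D$ is compact, then $e^{tL_\xi}D$ and $De^{tL_\xi}$ tend to $D$ in norm as $t\to0$, because the group and its adjoint are strongly continuous. For $D=[L_\xi,L_\zeta]$ we have, on $V_\infty$ and hence on $H$,
\[
[e^{tL_\xi},e^{tL_\zeta}]=\int_0^t\!\!\int_0^te^{(t-r)L_\zeta}e^{(t-s)L_\xi}De^{sL_\xi}e^{rL_\zeta}\,ds\,dr.
\]
Therefore $e^{tL_\xi}e^{tL_\zeta}e^{-tL_\xi}e^{-tL_\zeta}=I+t^2D+o(t^2)$ in norm, at cost $O(t)$. This proves (2).

In (3), the operators
\[
K_t=\frac1t\big(e^{tL_\xi}Ke^{-tL_\xi}-K\big)=\frac1t\int_0^te^{sL_\xi}[L_\xi,K]e^{-sL_\xi}\,ds
\]
tend to $[L_\xi,K]$ in norm. Given $\eta$, fix $t>0$ with $4t\|\xi\|_3\leq\eta$ and $\|K_t-[L_\xi,K]\|\leq\eta/2$. Since $K/t\in\kk$, for any $\eta'>0$ and all small $\theta$ there is a word of cost at most $\eta'$ whose operator is $g=I+\theta K/t+O(\eta'\theta)$. Then $e^{tL_\xi}ge^{-tL_\xi}g^{-1}=I+\theta K_t+O(\eta'\theta+\theta^2)$. We conclude by taking $\eta'$ small.
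\end{proof}

\begin{thm}\label{sl}
Every trace-free operator that acts within finitely many blocks and vanishes on the others belongs to $\kk$. In particular this holds for skew-symmetric operators of this kind.
\end{thm}
\begin{proof}
The complexification of $H$ has an orthogonal basis $(e_p)$ with $\overline{e_p}=e_{-p}$. For the shell model, $p\in\mathbb{Z}\setminus\{0\}$, and the coordinates of a real vector along $e_n$ and $e_{-n}$ are $u_n$ and $u_n^*$. For the NSE, $p\in\mathbb{Z}^2\setminus\{0\}$ and $e_p=\nabla^\perp e^{ip\cdot x}$. Let $E_{q,p}$ send $e_p$ to $e_q$ and the other basis vectors to zero. Write $L_p=L_{e_p}$ and $\kc=\kk+i\kk$.

It suffices to show that $E_{q,p}\in\kc$ for all $q\neq p$, since these operators generate the finite trace-free matrices. Call $p$ and $q\neq\pm p$ \emph{linked} if $\kc$ contains $c_1E_{q,p}+c_2E_{-p,-q}$ for some $c_1,c_2\neq0$. As $\kc$ is invariant under conjugation, this relation is symmetric and is preserved by $(p,q)\mapsto(-p,-q)$. We shall verify two facts:
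\begin{itemize}
\item[(i)] the graph of links remains connected after the removal of any pair $\pm p$;
\item[(ii)] $E_{q,p}\in\kc$ for some $q\neq\pm p$.
\end{itemize}

\emph{Step 1: (i) and (ii) suffice.} Let $E_{q,p}\in\kc$ with $q\neq\pm p$, and let $r\notin\{\pm p,\pm q\}$. Then
\[
[c_1E_{r,q}+c_2E_{-q,-r},E_{q,p}]=c_1E_{r,p},\qquad[E_{q,p},c_1E_{p,r}+c_2E_{-r,-p}]=c_1E_{q,r}.
\]
By (i), we obtain $E_{r,p}$ for all $r\neq\pm p$ and $E_{q,r}$ for all $r\neq\pm q$. Repeating this gives every $E_{q',p'}$ with $q'\neq\pm p'$. Finally, $E_{-p,p}=[E_{-p,r},E_{r,p}]$.

\emph{Step 2: the shell model.} Differentiating $B$ gives
\[
L_n=i\big(k_{n+1}X_n+k_nY_{n-1}-k_{n-1}Z_{n-2}\big),\qquad n\geq1,
\]
where $X_j,Y_j,Z_j$ are zero for $j<1$, and for $j\geq1$
\begin{gather*}
X_j=cE_{j+2,j+1}+bE_{-j-1,-j-2},\qquad Y_j=cE_{j+2,j}+aE_{-j,-j-2},\\
Z_j=aE_{j,-j-1}+bE_{j+1,-j}.
\end{gather*}
By Lemma \ref{Lie}(1), every $L_n$ is in $\kc$, and so $X_1\in\kc$. Suppose that $X_{n-1}\in\kc$, where $n\geq2$. Then $\kc$ contains
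\[
D=(bc)^{-1}[X_{n-1},\overline{X}_{n-1}]=E_{n+1,n+1}-E_{n,n}+E_{-n,-n}-E_{-n-1,-n-1}.
\]
The map $\ad D$ multiplies $X_n$, $Y_{n-1}$ and $Z_{n-2}$ by $-1$, $1$ and $0$. It therefore separates the three terms of $L_n$. By induction, all $X_j,Y_j,Z_j$ belong to $\kc$.

Thus $\{j+1,j+2\}$, $\{j,j+2\}$, $\{j,-j-1\}$ and their negatives are links for $j\geq1$. After $\pm p$ is removed, the remaining integers $\geq2$ are connected, and so are those $\leq-2$. The two sets are joined by $\{j,-j-1\}$ for large $j$. The vertex $1$ is linked to both $3$ and $-2$, one of which remains, and likewise for $-1$. This proves (i). Fact (ii) follows from
\[
cY_2-[X_2,X_1]=(b^2+ac)E_{-2,-4}.
\]

\emph{Step 3: the NSE.} The vorticity equation gives $L_me_{-m}=0$ and, for $p\neq-m$,
\[
L_me_p=\Gamma(m,p)e_{p+m},\qquad\Gamma(m,p)=\frac{(m\times p)(|m|^2-|p|^2)}{|p+m|^2}.
\]
Hence $D_m=[L_{-m},L_m]$ is diagonal. Its symbol vanishes at $p=\pm m$ and is otherwise
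\[
d_m(p)=\frac{4|m|^2(m\cdot p)(m\times p)^2(|m|^2-|p|^2)}{|p|^2|p-m|^2|p+m|^2}.
\]
This is odd in $p$, and at infinity $d_m=O(|p|^{-1})$ and $\nabla d_m=O(|p|^{-2})$. Let $\mathfrak{d}$ be the complex span of the $D_m$. If $D\in\mathfrak{d}$ has symbol $d$, then $\ad D$ multiplies the entry $\Gamma(m,r)=O(|r|)$ of $L_m$ by $d(r+m)-d(r)=O(|r|^{-2})$. So $D$ and $[D,L_m]$ are compact. Lemma \ref{Lie}(2),(3), applied to real and imaginary parts, shows that both lie in $\kc$.

We claim that any odd function on a finite symmetric set is the restriction of a symbol from $\mathfrak{d}$. Otherwise there is a nontrivial relation $\sum_jc_jd_m(p_j)=0$, valid for all $m$, in which the $p_j$ are distinct up to sign. This is then an identity between rational functions of $m\in\mathbb{R}^2$. Near $m=p_j$ all the other terms are smooth, whereas
\[
d_{p_j+h}(p_j)=\frac{2(h\times p_j)^2(h\cdot p_j)}{|h|^2}+O(|h|^2)
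\]
is not differentiable at $h=0$. Hence every $c_j$ is zero, which proves the claim.

Now let $q\neq\pm p$ and $m=q-p$. Choose $D\in\mathfrak{d}$ with $d(q)-d(p)=1$, so that also $d(-p)-d(-q)=1$. Let $S\ni p,q$ be a finite symmetric set such that $|d(r+m)-d(r)|\leq1/2$ unless both $r$ and $r+m$ lie in $S$. Choose $D',D''\in\mathfrak{d}$ whose symbols on $S$ are $\mathbf{1}_{\{p\}}-\mathbf{1}_{\{-p\}}$ and $\mathbf{1}_{\{q\}}-\mathbf{1}_{\{-q\}}$. The only pairs $(r,r+m)$ that meet both $\{\pm p\}$ and $\{\pm q\}$ are $(p,q)$ and $(-q,-p)$. The norm of a weighted shift is the supremum of its normalized entries. Consequently, as $k\to\infty$,
\[
-(\ad D)^k[D',[D'',L_m]]\longrightarrow\Gamma(m,p)E_{q,p}+\Gamma(m,-q)E_{-p,-q}
\]
in norm, and the limit belongs to $\kc$.

It follows that $p$ and $q$ are linked whenever $p\times q\neq0$ and $|q-p|\notin\{|p|,|q|\}$. For fixed $p$ this excludes only two lines and a circle. Any two vertices thus have infinitely many common neighbours, which gives (i). For $p=(1,1)$ and $q=(1,0)$ we have $\Gamma(m,p)\neq0=\Gamma(m,-q)$, which gives (ii).
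\end{proof}

\subsection{Control of the nonlinear system}
Call $\zeta\in V_\infty$ \emph{cheap} if, for all $y_0\in V_\infty$ and $\delta>0$, there is a reference trajectory on some $[0,T]$ with
\[
T\leq\delta,\qquad y(0)=y_0,\qquad\|y(T)-y_0-\zeta\|_3\leq\delta,\qquad\int_0^T\|y\|_3\leq\delta.
\]
The next lemma is the saturation argument of \cite{AS,GHM}, in which we also keep track of the last integral.

\begin{lem}\label{cheap}
Every vector in $V_\infty$ is cheap.
\end{lem}
\begin{proof}
Sums of cheap vectors are cheap, and so are their $V_3$-limits in $V_\infty$. The vectors all of whose real multiples are cheap therefore form a subspace $\mathcal{T}$, and it suffices to show that $\mathcal{T}$ contains every block.

Let $\chi$ be smooth on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. For $h\in H_0$, $\zeta\in V_\infty$ and $0\leq t\leq\sigma$, put
\[
U=\sigma^{-1}\chi'(t/\sigma)h,\qquad\hat y=y_0+\sigma^{-1/2}\zeta+\chi(t/\sigma)h-(t/\sigma)B(\zeta).
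\]
As $\sigma\to0$, both $\|\hat y\|_4$ and the last term of \eqref{diff} are $O(\sigma^{-1/2})$. So if $\|y(0)-\hat y(0)\|_3\leq\sigma^{1/2}$, then
\[
\sup_{[0,\sigma]}\|y-\hat y\|_3+\int_0^\sigma\|y\|_3=O(\sigma^{1/2}).
\]
Taking $\zeta=0$ gives $H_0\subset\mathcal{T}$. Next take $h=0$ and $\zeta\in\mathcal{T}$. Precede this motion by a cheap translation by $\sigma^{-1/2}\zeta$, and follow it by the opposite translation. This shows that $-B(\zeta)$ is cheap. If $\zeta_1,\zeta_2\in\mathcal{T}$ are elementary, then $-B(\zeta_1-s\zeta_2)=sL_{\zeta_1}\zeta_2$ for all real $s$. Hence $L_{\zeta_1}\zeta_2\in\mathcal{T}$.

In the shell model, if $\zeta_1$ and $\zeta_2$ lie in the shells $n$ and $n+1$, then $L_{\zeta_1}\zeta_2$ lies in the shells $n-1$ and $n+2$. Its component in the shell $n+2$ is arbitrary because $c\neq0$. We conclude by induction.

For the NSE, let $S$ be the symmetric set of wave vectors whose blocks lie in $\mathcal{T}$. By the formula for $\Gamma$, it contains $m+p$ whenever $m,p\in S$ are nonparallel and of different lengths. Thus it contains $(0,1)=(1,1)-(1,0)$. We may add $\pm(1,0)$ or $\pm(0,1)$ to any point of $S$ off the axes, so $S$ contains the closed first quadrant without the origin. It then contains $(1,-1)=(2,0)-(1,1)$, and hence the fourth quadrant. Symmetry gives the other two.
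\end{proof}

We say that a reference trajectory $y$ on an interval $I$ \emph{$\delta$-follows} the word $(\xi_1,\dots,\xi_k)$ if $|I|\leq\delta$ and there are disjoint subintervals $I_1,\dots,I_k$, in increasing order, such that
\[
\int_I\|y(t)-\xi(t)\|_3\,dt\leq\delta,\qquad\text{where }\xi(t)=\sum_l|I_l|^{-1}\mathbf{1}_{I_l}(t)\,\xi_l.
\]
When trajectories are concatenated, so are the words, and the values of $\delta$ add.

\begin{lem}\label{follow}
Given $y_0,z\in V_\infty$, a word $\bx$ and $\delta>0$, there is a reference trajectory that starts at $y_0$, $\delta$-follows $\bx$ and ends within $\delta$ of $z$ in $V_3$.
\end{lem}
\begin{proof}
The curve $\sigma^{-1}e^{-\nu tA}\xi_l$ is an exact solution with $U=0$. Its distance from $\sigma^{-1}\xi_l$ in $L^1(0,\sigma;V_3)$ is $O(\sigma)$. Fix $\sigma$ small. For $l=1,\dots,k$ in turn, use Lemma \ref{cheap} to move close to $\sigma^{-1}\xi_l$, and then let $U=0$ for a time $\sigma$. By \eqref{diff}, the trajectory stays as close as we wish to the exact solution. A last cheap translation brings it close to $z$.
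\end{proof}

\begin{lem}\label{kick}
Given a word $\bx$ and $M,\eta>0$, there is $\delta>0$ with the following property. Suppose that $y$ $\delta$-follows $\bx$ on $I=[s,t]$, and that $u,\ub\in\X$ satisfy $\sup_I|u-y|\leq M$ and $\|\ub-y\|_\X\leq1$. Then
\[
|\Phi_{u,\ub}(t,s)v-g(\bx)v|\leq\eta\|v\|_{1/2},\qquad v\in V_{1/2}.
\]
\end{lem}
\begin{proof}
Let $\delta\leq1$. By \eqref{growth}, all propagators within $I$ have norm at most $G=e^{C_1(\ell(\bx)+2)}$, and so does $g(\bx)$. Choose $N$ with $2G\omega_{N+1}^{-1/4}\leq\eta/2$. It is then enough to prove the estimate, with $\eta/2$, for $v$ in the span of $\psi_1,\dots,\psi_N$.

Let $\varphi'+L_{\xi(\cdot)}\varphi=0$ and $\varphi(s)=v$. Then $\varphi(t)=g(\bx)v$ and $\sup_I\|\varphi\|_3\leq C\|v\|_{1/2}$, where $C$ depends only on $\bx$ and $N$. Moreover, $\varphi$ solves \eqref{lin} with right side
\[
\nu A\varphi+B(u-\xi,\varphi)+B(\varphi,\ub-\xi).
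\]
By Theorem \ref{B}(2), its $H$-norm is at most $C\|\varphi\|_3(1+|u-y|+\|y-\xi\|_3+\|\ub-y\|_1)$. The integral of this over $I$ is at most $C(1+M)\delta^{1/2}\|v\|_{1/2}$. Duhamel's formula completes the proof.
\end{proof}

In the first assertion of the next proposition there is no restriction on the size of the solution or of the force.

\begin{prop}\label{P}
Let $K$ be a skew-symmetric operator as in Theorem \ref{sl}, and let $\kappa>0$. There is $\Lambda>0$ such that, for all $M,\delta>0$ and $y_0,z\in V_\infty$, there is a reference trajectory $y$ with control $U$ on an interval $J=[0,T]$ satisfying
\[
T\leq\delta,\qquad y(0)=y_0,\qquad\|y(T)-z\|_3\leq\delta,\qquad\int_J\|y\|_3\leq\Lambda,
\]
and having the following properties. Let $u$ be any solution of $u'+\nu Au+B(u)=U+F$ on $J$, with $F\in L^2(J;H)$.
\begin{enumerate}
\item For all $t\in J$,
\[
|u(t)-y(t)|\leq e^\kappa\Big(|u(0)-y_0|+\int_0^t|F|\Big).
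\]
\item If $|u(0)-y_0|+\int_J|F|\leq M$ and $\|\ub-y\|_\X\leq1$, then for $0\leq s\leq t\leq T$ and $v\in V_{1/2}$,
\[
\|\Phi_{u,\ub}(t,s)\|\leq\exp\Big(\kappa+C_1\int_s^t\|\ub-y\|_1^2\Big),\qquad|\Phi_{u,\ub}(T,0)v-e^Kv|\leq\kappa\|v\|_{1/2}.
\]
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Step 1: small rotations.} Fix $0<\eta\leq1/20$ with $10\eta\leq\kappa$ and $(1+2\omega_1^{-1/4})\eta\leq\kappa$. By Theorem \ref{sl}, there are an integer $n$ and a word $\bx$ such that $g=g(\bx)$ satisfies
\[
C_1\ell(\bx)\leq\eta,\qquad\|g-e^{K/n}\|\leq\eta/n.
\]
Since $e^{K/n}$ is orthogonal, $\|g\|\leq1+\eta/n$ and $\|g^n-e^K\|\leq2\eta$. Put $\Lambda=n\ell(\bx)+1$. Let $\delta_*\leq\min(\delta,\eta/C_1)$ be admissible in Lemma \ref{kick} for the word $\bx$ repeated $n$ times, with constants $2M$ and $\eta$.

\emph{Step 2: choice of the time scales.} We construct $U$ and $y$ successively on $n$ \emph{stages} $[t_{j-1},t_j]$, with $t_0=0$ and $t_n=T$. Suppose that they are known on $[0,t_{j-1}]$, and set
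\begin{equation}\label{Mj}
M_j=M+\frac1\eta\Big(2\sup_{[0,t_{j-1}]}|y|+\int_0^{t_{j-1}}|U|\Big).
\end{equation}
Stage $j$ begins with a pause $[t_{j-1},s_j]$, on which $U=0$. We take it so short that its length and the integral of $\|y\|_3$ over it are at most $\delta_*/(2n)$. On $[s_j,t_j]$ we use Lemma \ref{follow} to make $y$ $\delta_j$-follow $\bx$ and end within $\delta_j$ of $z$. The number $\delta_j\leq\delta_*/(2n)$ is chosen as follows.

Consider a solution $u$ with force $F$, and let $\|\ub-y\|_\X\leq1$. Call stage $j$ \emph{linear} for $u$ if $\sup|u-y|\leq2M_j$ and $\int|F|\leq M_j$ on that stage. In this case \eqref{energy} bounds the $\X$-norms of $u$ and $\ub$ on the pause by a number known before $\delta_j$ is chosen. Lemma \ref{smooth} then gives
\[
\|\Phi(s_j,t_{j-1})v\|_{1/2}\leq G_j|v|,
\]
with $G_j$ independent of $\delta_j$, $u$ and $\ub$. We take $\delta_j$ admissible in Lemma \ref{kick} for $\bx$, with constants $2M_j$ and $\eta/(nG_j)$. On a linear stage we obtain
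\[
|\Phi(t_j,t_{j-1})v|\leq\Big(1+\frac\eta n\Big)|\Phi(s_j,t_{j-1})v|+\frac\eta n|v|.
\]
Using \eqref{growth} on the pause, we arrive at
\begin{equation}\label{good}
\|\Phi(t_j,t_{j-1})\|\leq\exp\Big(\frac{3\eta}{n}+C_1\int_{t_{j-1}}^{t_j}\|\ub-y\|_1^2\Big).
\end{equation}
On any part of any stage, linear or not, \eqref{growth} gives the same bound with $2\eta$ in place of $3\eta/n$. Therefore, if $[s,t]$ is made up of complete linear stages and at most three other stages or parts of stages, then
\begin{equation}\label{three}
\|\Phi(t,s)\|\leq\exp\Big(9\eta+C_1\int_s^t\|\ub-y\|_1^2\Big).
\end{equation}
The whole trajectory $\delta_*$-follows $\bx$ repeated $n$ times, so it has the properties listed before (1).

\emph{Step 3: proof of (1).} Fix $t$, and put $v=u-y$ and $m=|v(0)|+\int_0^t|F|$. By uniqueness we may assume $m>0$. The sequence $M_i$ is nondecreasing. Let $j$ be the number of indices $i$ with $M_i<m$. Put $t_*=t_{j-1}$ if $j\geq1$, and $t_*=0$ if $j=0$.

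Before $t_*$ the control is negligible compared with $m$. Indeed, \eqref{energy}, with force $U+F$, and \eqref{Mj} give
\[
|v(t')|\leq|v(0)|+\int_0^{t'}|F|+\eta m\qquad\text{for }t'\leq\min(t,t_*).
\]
This proves (1) if $t\leq t_*$.

Otherwise, let $t'\in[t_*,t]$ be such that $|v|\leq2m$ on $[t_*,t']$. Every stage $i>j$ contained in $[t_*,t']$ is linear, because $M_i\geq m$. So \eqref{three} applies to $\Phi_{u,y}$ on every subinterval of $[t_*,t']$: the only exceptions are stage $j$ and the two ends of the subinterval. Since $v$ solves \eqref{lin} with $\ub=y$ and $w=F$,
\[
|v(t')|\leq e^{9\eta}\Big(|v(t_*)|+\int_{t_*}^{t'}|F|\Big)\leq e^{10\eta}m<2m.
\]
By continuity this holds up to $t'=t$, and (1) follows.

\emph{Step 4: proof of (2).} By Step 3, $|u-y|\leq2M$ on $J$, so all stages are linear. The first inequality follows from \eqref{three}. By the choice of $\delta_*$ we have $|\Phi(T,0)v-g^nv|\leq\eta\|v\|_{1/2}$. Together with $\|g^n-e^K\|\leq2\eta$, this gives the second inequality.
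\end{proof}

\section{$H^\infty$ stabilization}
We now state the main result. Recall that $\mu=\nu k_1^2$ for the shell model and $\mu=\nu$ for the NSE.

\begin{thm}\label{T}
Let Assumption \ref{A} hold. Let $\nu,R,\beta>0$, $z\in H$ and $0<\eps<\min(1,\mu)$. There exist $\tau\in(0,\eps]$ and a $\tau$-periodic control $U\in C^\infty(\mathbb{R};H_0)$ such that, for every $f\in H$ with $|f|\leq R$, equation \eqref{main} with $w=0$ has a $\tau$-periodic solution $\ub$ with the following properties.
\begin{enumerate}
\item In each period, outside one interval of length at most $\eps\tau$, we have $U(t)=0$ and $|\ub(t)-z|\leq\eps$.
\item For every $u^0\in H$, every $w\in L^2_{loc}([0,\infty);H)$ and every $t\geq0$, the solution of \eqref{main} satisfies
\begin{equation}\label{ISS}
|u(t)-\ub(t)|\leq(1+\eps)\Big(e^{-\sigma t}|u^0-\ub(0)|+\int_0^te^{-\sigma(t-s)}|w(s)|\,ds\Big)
\end{equation}
with $\sigma=\mu-\eps$.
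\item If in addition $|u^0-\ub(0)|\leq R$ and $\sup_{t\geq0}\int_t^{t+1}|w|\leq R$, then \eqref{ISS} holds with $\sigma=\beta$.
\end{enumerate}
\end{thm}
When $w=0$, (2) shows that every solution meets the hypothesis of (3) after finitely many periods. Thus $|u(t)-\ub(t)|=O(e^{-\beta t})$ for every $u^0\in H$.

\subsection{Robust stabilization of the linearized system}
By density, and after decreasing $\eps$, we may assume that $z\in V_\infty$. We may also assume that $\beta\geq\mu$. The constants are chosen in the following order.

First choose $\rho>0$ and $r_0\in(0,\eps/5]$ with
\[
e^{8\rho}\leq1+\eps,\qquad 9C_1r_0^2/\nu\leq\rho/2.
\]
Next choose $\tau\leq\eps$ with
\[
\beta\tau\leq\rho,\qquad R\tau\leq r_0/4,\qquad C_1\tau(\|z\|_3+1)\leq\rho.
\]
We also require that every reference trajectory with $U=0$ that starts within $\tau$ of $z$ in $V_3$ satisfies $\|y-z\|_3\leq1$ and $|y-z|\leq r_0/4$ for a time $\tau$. This holds for small $\tau$ by \eqref{diff} with $\hat y=z$. Then set
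\begin{gather*}
Z=|z|+1,\qquad\theta=\min\big\{\rho,\ e^{-(\mu-\eps)\tau}-e^{-(\mu-\eps/2)\tau}\big\},\\
R_1=3R+6Z/\theta,\qquad M=2(R_1+1).
\end{gather*}

For an integer $N$, define $K\psi_j=\frac\pi2\psi_{N+j}$ and $K\psi_{N+j}=-\frac\pi2\psi_j$ for $j\leq N$, and $K\psi_j=0$ for $j>2N$. Up to sign, $e^K$ exchanges the first $N$ basis vectors with the next $N$. Hence
\begin{equation}\label{swap}
\|e^Kv\|_{-1/2}\leq(\omega_1\omega_{N+1})^{-1/4}\|v\|_{1/2}.
\end{equation}
The integer $N$ and a number $\kappa\leq\min(\rho,\eps\tau/4)$ will be fixed in Lemma \ref{contr}, in terms of the preceding constants only. They determine $\Lambda$ in Proposition \ref{P}. Last, $\delta\leq\eps\tau/(4\max(1,\mu))$ will be fixed in Lemma \ref{nom}.

We divide $[0,\tau]$ into three intervals. On $I_1=[0,\tau/2]$ let $U=0$, and let $y$ be the reference trajectory with $y(0)=z$. On $J=[\tau/2,\tau/2+T]$ use the control of Proposition \ref{P} with $y_0=y(\tau/2)$. On the remaining interval $I_2$, whose length is at least $\tau/4$, let $U=0$. Extend $U$ periodically.

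On $I_1\cup I_2$ we have $|y-z|\leq r_0/4$ and $C_1\int\|y\|_3\leq\rho$. Combining \eqref{growth} with Proposition \ref{P}(1), we see that every solution of \eqref{main} satisfies
\begin{equation}\label{star}
|u(t)-y(t)|\leq e^{2\rho}\Big(|u^0-z|+\int_0^t|f+w|\Big),\qquad0\leq t\leq\tau.
\end{equation}
Call a solution $\ub$ of \eqref{main} on $[0,\tau]$ \emph{nominal} if $|f|\leq R$, $w=0$ and $|\ub(0)-z|\leq r_0$. The trajectory $y$ is itself nominal, with $f=0$.

\begin{lem}\label{nom}
If $\delta$ is small enough, every nominal solution satisfies
\[
\sup_{[0,\tau]}|\ub-y|\leq2r_0,\qquad C_1\int_0^\tau\|\ub-y\|_1^2\leq\rho.
\]
In particular, $\|\ub-y\|_\X\leq1$.
\end{lem}
\begin{proof}
The first bound follows from \eqref{star}. The difference $r=\ub-y$ solves $r'+\nu Ar+L_yr+B(r)=f$. The energy equalities on $I_1$ and $I_2$ give
\[
2\nu\int_{I_1\cup I_2}\|r\|_1^2\leq8r_0^2+2\int_{I_1\cup I_2}\big(C_0\|y\|_3|r|^2+R|r|\big)\leq18r_0^2.
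\]
Thus $C_1\int_{I_1\cup I_2}\|r\|_1^2\leq\rho/2$, and $\|r\|_1^2\leq1/\tau$ at some time in $I_1$. From that time on, Theorem \ref{B}(3) gives
\[
\frac{d}{dt}\|r\|_1^2\leq C(\|y\|_3+|r|^2)\|r\|_1^2+CR^2.
\]
So $\|r\|_1$ is bounded on $J$ in terms of $\tau$, $R$ and $\Lambda$, independently of $\delta$. Since $|J|\leq\delta$, we have $C_1\int_J\|r\|_1^2\leq\rho/2$ for small $\delta$.
\end{proof}

\begin{lem}\label{contr}
The constants $N$ and $\kappa$ can be chosen so that the following holds. Let $\ub$ be nominal, and let $u$ solve \eqref{main} with the same $f$ and with $|u^0-\ub(0)|+\int_0^\tau|w|\leq R_1$. Then
\[
\|\Phi_{u,\ub}(t,s)\|\leq e^{3\rho}\quad(0\leq s\leq t\leq\tau),\qquad\|\Phi_{u,\ub}(\tau,0)\|\leq\tfrac14.
\]
\end{lem}
\begin{proof}
By \eqref{star} and Lemma \ref{nom}, Proposition \ref{P}(2) applies on $J$. Together with \eqref{growth} on $I_1$ and $I_2$, it gives the first bound.

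By \eqref{star} and \eqref{energy}, the $\X$-norms of $u$ and $\ub$ on $I_1$ and $I_2$ are bounded in terms of $M$, $Z$ and $\nu$. So Lemma \ref{smooth} holds on both intervals with a constant $C_*$ independent of $N$, $\kappa$ and $\delta$. By Proposition \ref{P}(2) and \eqref{swap}, the propagator across $J$ has norm at most $C(\omega_{N+1}^{-1/4}+\kappa)$ from $V_{1/2}$ to $V_{-1/2}$. Composing the three propagators gives
\[
\|\Phi(\tau,0)\|\leq CC_*^2\big(\omega_{N+1}^{-1/4}+\kappa\big),
\]
where $C$ depends only on $\omega_1$. It remains to take $N$ large and $\kappa$ small.
\end{proof}

\subsection{Robust stabilization of the nonlinear system}
\begin{proof}[Proof of Theorem \ref{T}]
\emph{Step 1: the periodic orbit.} Fix $f$ with $|f|\leq R$. A nominal solution $\ub$ can be regarded as a perturbation of $y$ by the disturbance $f$. Lemma \ref{contr} and Duhamel's formula give
\[
|\ub(\tau)-z|\leq\frac{r_0}4+e^{3\rho}R\tau+|y(\tau)-z|\leq r_0.
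\]
So the time-$\tau$ map sends the closed ball of radius $r_0$ about $z$ into itself. By Lemma \ref{contr}, applied to two nominal solutions, it is a contraction there. Its fixed point defines the periodic solution $\ub$. Assertion (1) follows from Lemma \ref{nom}.

\emph{Step 2: one period.} Let $u^0$ and $w$ be arbitrary. Put $v=u-\ub$, $x=|v(0)|$ and $W(t)=\int_0^t|w|$. We claim that
\begin{align}
|v(t)|&\leq e^{3\rho}\big(x+W(t)\big),\qquad0\leq t\leq\tau,\label{P1}\\
|v(\tau)|&\leq e^{-(\mu-\eps)\tau}x+e^{3\rho}W(\tau).\label{P2}
\end{align}
If $x+W(t)\leq R_1$, then \eqref{P1} follows from Lemma \ref{contr}, after setting $w=0$ beyond time $t$. If $x+W(t)>R_1$, then \eqref{star} and Lemma \ref{nom} give
\[
|v(t)|\leq e^{2\rho}\big(x+W(t)\big)+1\leq(e^{2\rho}+\rho)\big(x+W(t)\big),
\]
and \eqref{P1} holds again.

If $x+W(\tau)\leq R_1$, Lemma \ref{contr} gives
\begin{equation}\label{P3}
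|v(\tau)|\leq\tfrac14x+e^{3\rho}W(\tau).
\end{equation}
This implies \eqref{P2}, because $\frac14\leq e^{-\beta\tau}\leq e^{-(\mu-\eps)\tau}$.

Suppose now that $x+W(\tau)>R_1$. We estimate $|u|$ by \eqref{energy} on $I_1$ and $I_2$, and by Proposition \ref{P}(1) on $J$. Since $|y|\leq Z$ at the end points of $J$,
\[
|u(\tau)|\leq e^{\kappa-\mu(\tau-\delta)}|u^0|+e^\kappa\big(W(\tau)+R\tau\big)+(1+e^\kappa)Z.
\]
Here $\kappa+\mu\delta\leq\eps\tau/2$ and $|\ub(0)|=|\ub(\tau)|\leq Z$. Therefore
\[
|v(\tau)|\leq e^{-(\mu-\eps/2)\tau}x+e^\rho W(\tau)+6Z.
\]
As $6Z\leq\theta(x+W(\tau))$, the definition of $\theta$ gives \eqref{P2}.

\emph{Step 3: iteration.} Put $x_k=|v(k\tau)|$ and $W_k=\int_{k\tau}^{(k+1)\tau}|w|$. By periodicity and \eqref{P2},
\begin{equation}\label{rec}
x_{k+1}\leq e^{-\sigma\tau}x_k+e^{3\rho}W_k
\end{equation}
with $\sigma=\mu-\eps$. Under the hypotheses of (3) we have $W_k\leq R$, and \eqref{P3} shows by induction that $x_k\leq2R$. Then $x_k+W_k\leq R_1$ for all $k$, and \eqref{rec} holds with $\sigma=\beta$.

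In both cases $\sigma\tau\leq\rho$. For $k\tau\leq t\leq(k+1)\tau$, inequalities \eqref{P1} and \eqref{rec} give
\begin{align*}
|v(t)|&\leq e^{3\rho}\Big(e^{-\sigma k\tau}x_0+e^{3\rho}\sum_{j<k}e^{-\sigma(k-1-j)\tau}W_j+\int_{k\tau}^t|w|\Big)\\
&\leq e^{8\rho}\Big(e^{-\sigma t}x_0+\int_0^te^{-\sigma(t-s)}|w(s)|\,ds\Big).
\end{align*}
Since $e^{8\rho}\leq1+\eps$, this proves (2) and (3).
\end{proof}

\subsection{The optimal attenuation level}
\begin{thm}\label{TH}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item Let $\gamma>\mu^{-2}$ and $\gamma'>0$. The control in Theorem \ref{T} can be chosen so that, for all $u^0\in H$ and all $w\in L^2(0,\infty;H)$,
\[
\int_0^\infty|u-\ub|^2\,dt\leq C|u^0-\ub(0)|^2+\gamma\int_0^\infty|w|^2\,dt,
\]
where $C$ depends only on $\gamma$ and $\mu$. With the same control, both $C$ and $\gamma$ can be replaced by $\gamma'$ whenever $|u^0-\ub(0)|\leq R$ and $\|w\|_{L^2(0,\infty;H)}\leq R$.
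\item Conversely, let $f\in H$, and let $U,\ub\in L^2_{loc}([0,\infty);H)$ be arbitrary, so that $U$ may act on all modes. Suppose that for some $C$ and $\gamma$ the solutions of \eqref{main} with $u^0=0$ satisfy
\[
\int_0^\infty|u-\ub|^2\,dt\leq C+\gamma\int_0^\infty|w|^2\,dt\qquad\text{for all }w\in L^2(0,\infty;H).
\]
Then $\gamma\geq\mu^{-2}$.
\end{enumerate}
\end{thm}
\begin{proof}
Young's inequality for convolutions and \eqref{ISS} give
\[
\|u-\ub\|_{L^2(0,\infty;H)}\leq(1+\eps)\Big(\frac{|u^0-\ub(0)|}{\sqrt{2\sigma}}+\frac1\sigma\|w\|_{L^2(0,\infty;H)}\Big).
\]
Assertion (1) follows on decreasing $\eps$ and increasing $\beta$.

For (2), let $X,T>0$ and $w=(X\psi_1-f-U)\mathbf{1}_{[0,T]}$. Since $B(\psi_1)=0$, the solution on $[0,T]$ is $u=X\mu^{-1}(1-e^{-\mu t})\psi_1$. Divide the assumed inequality by $X^2$ and let $X\to\infty$. This gives
\[
\mu^{-2}\int_0^T(1-e^{-\mu t})^2\,dt\leq\gamma T.
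\]
Dividing by $T$ and letting $T\to\infty$, we obtain $\gamma\geq\mu^{-2}$.
\end{proof}

\begin{remark}
No open-loop control gives \eqref{ISS} for all $u^0$ and $w$ with $\sigma>\mu$, even with a larger constant in front. To see this, take $w=-f-U$ and $u=Xe^{-\mu t}\psi_1$, and let first $X$ and then $t$ tend to infinity.
\end{remark}

\begin{remark}
Two shells are necessary in Theorem \ref{T}. If only one shell is controlled and $f=w=0$, that shell is invariant, and so a globally attracting periodic orbit lies in it. The conditions $a\neq0$ and $c\neq0$ are also necessary. If $c=0$, then $H_0$ is invariant when $f=w=0$. If $a=0$, the equation for $u_1$ is linear with decay rate $\mu$. We do not treat the cases $b=0$ and $b^2+ac=0$. The latter means $b/a=(1\pm\sqrt5)/2$; compare the Hamiltonian structure found in \cite{LPP}.
\end{remark}

\end{document}
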